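\documentclass[10pt]{elsarticle}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\GKer}{GKer}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nrank}{nrank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\begin{document}

\begin{frontmatter}
\title{A short proof of the Ko\v{s}ir--Plestenjak theorem on the singular two-parameter eigenvalue problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Atkinson proved that a nonsingular two-parameter eigenvalue problem has the same eigenvalues as a coupled pair of generalized eigenvalue problems built from its operator determinants. Muhi\v{c} and Plestenjak, for simple eigenvalues, and Ko\v{s}ir and Plestenjak, for multiple ones, carried this over to singular problems whose two characteristic polynomials are nonzero and coprime. The latter proof goes through the stratification theory of matrix pencils. We give a short elementary proof that rests on one observation: if a rational vector becomes a polynomial when multiplied by either characteristic polynomial, then it does so when multiplied by their greatest common divisor. The proof needs no generic choice of parameters. For any two nonzero characteristic polynomials, it shows that the two notions of a finite eigenvalue agree at every point where the greatest common divisor does not vanish.
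\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $A_i,B_i,C_i\in\CC^{n_i\times n_i}$ for $i=1,2$. The \emph{two-parameter eigenvalue problem} asks for $\lambda,\mu\in\CC$ and nonzero vectors $x_1,x_2$ with
\begin{equation}\label{W}
\begin{split}
W_1(\lambda,\mu)x_1&:=(A_1+\lambda B_1+\mu C_1)x_1=0,\\
W_2(\lambda,\mu)x_2&:=(A_2+\lambda B_2+\mu C_2)x_2=0.
\end{split}\tag{W}
\end{equation}
Its \emph{operator determinants}
\begin{equation*}
\begin{split}
\Delta_0&=B_1\otimes C_2-C_1\otimes B_2,\\
\Delta_1&=C_1\otimes A_2-A_1\otimes C_2,\\
\Delta_2&=A_1\otimes B_2-B_1\otimes A_2
\end{split}
\end{equation*}
give rise to the coupled one-parameter problems
\begin{equation}\label{D}
\Delta_1z=\lambda\Delta_0z,\qquad \Delta_2z=\mu\Delta_0z.\tag{$\Delta$}
\end{equation}
When $\Delta_0$ is invertible, (\ref{W}) and (\ref{D}) have the same eigenvalues \cite{Atkinson}. In many applications, however, both pencils in (\ref{D}) are singular, see, e.g., \cite{HMP,MP}, and the word eigenvalue has to be used with care. We adopt the setting and the definitions of \cite{KP}.

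Throughout the paper we assume that neither of the \emph{characteristic polynomials} $p_i(\lambda,\mu)=\det W_i(\lambda,\mu)$ is identically zero, and we put
$$q=\gcd(p_1,p_2).$$
The zero set of $q$ is the \emph{common curve}. It is empty when $p_1$ and $p_2$ are coprime.

\begin{definition}\label{def:W}
An \emph{eigenvalue} of (\ref{W}) is a point $(\lambda_0,\mu_0)\in\CC^2$ with $q(\lambda_0,\mu_0)\ne0$ at which both $W_1$ and $W_2$ are singular.
\end{definition}

For a pencil $A-\lambda B$ we write $\nrank(A-\lambda B)$ for its normal rank, i.e., its rank over $\CC(\lambda)$, and $\cR(A,B)$ for its minimal reducing subspace, which is recalled in Section \ref{sec:aux}.

\begin{definition}\label{def:D}
An \emph{eigenvalue} of (\ref{D}) is a point $(\lambda_0,\mu_0)\in\CC^2$ such that
\begin{enumerate}
\item[a)] $\rank(\Delta_1-\lambda_0\Delta_0)<\nrank(\Delta_1-\lambda\Delta_0)$,
\item[b)] $\rank(\Delta_2-\mu_0\Delta_0)<\nrank(\Delta_2-\mu\Delta_0)$,
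\item[c)] some vector $z$ that lies in neither $\cR(\Delta_1,\Delta_0)$ nor $\cR(\Delta_2,\Delta_0)$ solves (\ref{D}) at $(\lambda_0,\mu_0)$. Such a $z$ is a \emph{common regular eigenvector}.
\end{enumerate}
\end{definition}

Muhi\v{c} and Plestenjak \cite{MP} showed that the two definitions select the same points if $p_1,p_2$ are coprime and all eigenvalues of (\ref{W}) are algebraically simple. Ko\v{s}ir and Plestenjak removed the restriction on multiplicities. After a generic linear substitution of the parameters, they prove that every eigenvalue of (\ref{W}) is an eigenvalue of (\ref{D}) \cite[Theorem 10]{KP}, and that the converse holds for coprime $p_1,p_2$ \cite[Theorem 11]{KP}. Their argument describes the kernel of an operator determinant by pairs of Kronecker chains \cite{Kosir}, follows its dimension under perturbation by means of the stratification of pencils \cite{EEK}, and, for the converse, adapts a proof from \cite{MP}. We are not aware of another proof.

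We prove both theorems without these tools. Apart from the Kronecker form, which serves only to unfold Definition \ref{def:D}, we use Cramer's rule and unique factorization in $\CC[\lambda,\mu]$. The statements also become somewhat stronger: no substitution of parameters is needed, and the converse holds at all points off the common curve even if $p_1,p_2$ are not coprime.

The ingredients are classical. Treating $W_1\otimes I$ and $I\otimes W_2$ as commuting operators goes back to Atkinson \cite{Atkinson}, and their inverses appear in the residue formula of Graf and Townsend \cite{GT}. The identities (\ref{id1}) and (\ref{id2}) below are standard, and \cite{KP} also starts from (\ref{id1}). Lemma \ref{lem:gker} is a known description of the generic kernel, cf.\ \cite[Section 2]{KP}. Lemma \ref{lem:den} is a matrix version of the usual argument for the exactness of the Koszul complex of two coprime polynomials, cf.\ \cite[Chapter 17]{Eisenbud}. Our contribution is the way Lemma \ref{lem:den} is applied, once for each implication.

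Section \ref{sec:aux} contains the two lemmas and Section \ref{sec:main} the two theorems. In Section \ref{sec:curve} we explain why the common curve has to be excluded.

\section{Auxiliary results}\label{sec:aux}

By Kronecker's theorem \cite[Chapter XII]{Gantmacher}, for every pencil $A-\lambda B$ there are invertible matrices $P$ and $Q$ such that $P^{-1}(A-\lambda B)Q$ is block diagonal, and each block either has full column rank over $\CC(\lambda)$ or is a right singular block
$$L_d(\lambda)=\begin{bmatrix}-\lambda&1&&\\&\ddots&\ddots&\\&&-\lambda&1\end{bmatrix}$$
of size $d\times(d+1)$, where $d\ge0$. The columns of $Q$ that belong to the right singular blocks span the \emph{minimal reducing subspace} $\cR(A,B)$. For $\lambda_0\in\CC$, the \emph{generic kernel} is
$$\GKer(A-\lambda_0B)=\Ker(A-\lambda_0B)\cap\cR(A,B).$$
By a \emph{null vector} of the pencil we mean a rational vector $u(\lambda)$ with $(A-\lambda B)u(\lambda)\equiv0$.

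\begin{lemma}\label{lem:gker}
Let $A-\lambda B$ be a pencil with $n$ columns and let $\cG=\GKer(A-\lambda_0B)$.
\begin{enumerate}
\item[a)] Every vector in $\cG$ is the value at $\lambda_0$ of a polynomial null vector.
\item[b)] If a null vector $u$ has no pole at $\lambda_0$, then $u(\lambda_0)\in\cG$.
\item[c)] If $\Ker(A-\lambda_0B)\ne\cG$, then $\rank(A-\lambda_0B)<\nrank(A-\lambda B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take the pencil in Kronecker form. The vector $[\,1\ \lambda\ \cdots\ \lambda^d\,]^T$ spans the kernel of $L_d(\lambda)$, both over $\CC(\lambda)$ and at each $\lambda\in\CC$. Let $v_1,\ldots,v_s$ be these vectors, one for each right singular block, padded with zeros. They form a basis of the null vectors over $\CC(\lambda)$, and their values at $\lambda_0$ form a basis of $\cG$. This gives a), and also c), because $\dim\cG=s=n-\nrank(A-\lambda B)$. In a null vector $u=\sum_jc_jv_j$, each coefficient $c_j$ is an entry of $u$, which gives b).\qed
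\end{proof}

From now on, $A_i,B_i,C_i$, and $W_i$ act on $\CC^{n_1}\otimes\CC^{n_2}$ through the $i$th factor. For instance, $W_1$ stands for $W_1(\lambda,\mu)\otimes I$ and $C_2$ for $I\otimes C_2$. Each of these matrices with index $1$ commutes with each one with index $2$, and expanding the right-hand sides gives
\begin{align}
\Delta_1-\lambda\Delta_0&=C_1W_2-C_2W_1,\label{id1}\\
\Delta_2-\mu\Delta_0&=B_2W_1-B_1W_2,\label{id2}\\
\lambda\Delta_2-\mu\Delta_1&=A_1W_2-A_2W_1.\label{id3}
\end{align}
All three right-hand sides have the same shape, and the next lemma tells us what happens when one of them annihilates a vector.

\begin{lemma}\label{lem:den}
Let $u_1,u_2$ be polynomial vectors in $\lambda,\mu$ with $W_2u_1=W_1u_2$. Then there is a rational vector $f(\lambda,\mu)$ such that $qf$ is a polynomial and
$$W_1f=u_1,\qquad W_2f=u_2.$$
\end{lemma}

\begin{proof}
Over $\CC(\lambda,\mu)$ the matrices $W_1$ and $W_2$ are invertible and commute, so we can put $f=W_1^{-1}u_1=W_2^{-1}u_2$. By Cramer's rule $p_iW_i^{-1}$ is a polynomial matrix, so $p_1f$ and $p_2f$ are polynomials. The denominator of any entry of $f$, written in lowest terms, therefore divides both $p_1$ and $p_2$, and hence $q$.\qed
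\end{proof}

\section{Agreement of the eigenvalues of (\ref{W}) and (\ref{D})}\label{sec:main}

To a point $(\lambda_0,\mu_0)$ we attach the following subspaces of $\CC^{n_1}\otimes\CC^{n_2}$:
\begin{align*}
\cE&=\Ker W_1(\lambda_0,\mu_0)\cap\Ker W_2(\lambda_0,\mu_0),&
\cG_1&=\GKer(\Delta_1-\lambda_0\Delta_0),\\
\cK&=\Ker(\Delta_1-\lambda_0\Delta_0)\cap\Ker(\Delta_2-\mu_0\Delta_0),&
\cG_2&=\GKer(\Delta_2-\mu_0\Delta_0).
\end{align*}
The space $\cE$ is the tensor product of the kernels of the two original $n_i\times n_i$ matrices in (\ref{W}). Thus a point off the common curve is an eigenvalue of (\ref{W}) exactly when $\cE\ne\{0\}$. By Lemma \ref{lem:gker} c), the rank conditions in Definition \ref{def:D} follow from its last condition. Thus a point is an eigenvalue of (\ref{D}) exactly when $\cK$ contains a vector outside $\cG_1\cup\cG_2$. Note that $\cE\subset\cK$ by (\ref{id1}) and (\ref{id2}).

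In both proofs we translate $(\lambda_0,\mu_0)$ to the origin. This replaces $A_i$ by $W_i(\lambda_0,\mu_0)$, $\Delta_1$ by $\Delta_1-\lambda_0\Delta_0$, and $\Delta_2$ by $\Delta_2-\mu_0\Delta_0$. It changes neither $\Delta_0$, $\cE$, $\cK$ nor, by Lemma \ref{lem:gker}, $\cG_1$ and $\cG_2$. As we will have $q(0,0)\ne0$, a vector $f$ from Lemma \ref{lem:den} can be restricted to either coordinate axis and evaluated at the origin.

\begin{theorem}\label{thm:WD}
If $q(\lambda_0,\mu_0)\ne0$, then $\cE\cap\cG_1=\cE\cap\cG_2=\{0\}$. Consequently, every eigenvalue of (\ref{W}) is an eigenvalue of (\ref{D}), and every nonzero vector in $\cE$ is a common regular eigenvector.
\end{theorem}

\begin{proof}
Let $(\lambda_0,\mu_0)=(0,0)$ and $z\in\cE\cap\cG_1$. By Lemma \ref{lem:gker} a), there is a polynomial vector $u(\lambda)$ with $u(0)=z$ and $(\Delta_1-\lambda\Delta_0)u=0$. By (\ref{id1}), this equation reads $W_2(C_1u)=W_1(C_2u)$, so Lemma \ref{lem:den} yields $f$ with
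$$W_if=C_iu,\qquad i=1,2.$$
At $\lambda=0$ we get $W_i(0,\mu)f(0,\mu)=C_iz$. Since $A_iz=0$, we also have $W_i(0,\mu)z=\mu C_iz$. Therefore
$$W_i(0,\mu)\bigl(z-\mu f(0,\mu)\bigr)=0,\qquad i=1,2.$$
Because $q(0,0)\ne0$, the polynomial $\lambda$ does not divide both $p_1$ and $p_2$, so at least one of the matrices $W_i(0,\mu)$ is invertible over $\CC(\mu)$. Hence $z=\mu f(0,\mu)$, and setting $\mu=0$ gives $z=0$.

The same argument with (\ref{id2}), and with the roles of $\lambda,B_i$ and $\mu,C_i$ exchanged, shows that $\cE\cap\cG_2=\{0\}$. Every nonzero vector in $\cE$ thus lies in $\cK$ and outside $\cG_1\cup\cG_2$.\qed
\end{proof}

\begin{theorem}\label{thm:DW}
If $q(\lambda_0,\mu_0)\ne0$, then
\begin{equation}\label{split}
\cK=\cE\oplus(\cG_1\cap\cG_2).
\end{equation}
Consequently, every eigenvalue of (\ref{D}) off the common curve is an eigenvalue of (\ref{W}). If $p_1$ and $p_2$ are coprime, then (\ref{W}) and (\ref{D}) have the same eigenvalues.
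\end{theorem}

\begin{proof}
Let $(\lambda_0,\mu_0)=(0,0)$ and $z\in\cK$, so that $\Delta_1z=\Delta_2z=0$. By (\ref{id3}) we have $W_2(A_1z)=W_1(A_2z)$, so Lemma \ref{lem:den} yields $f$ with
$$W_if=A_iz,\qquad i=1,2.$$
By (\ref{id1}) and (\ref{id2}),
\begin{align*}
(\Delta_1-\lambda\Delta_0)f&=(C_1A_2-C_2A_1)z=\Delta_1z=0,\\
(\Delta_2-\mu\Delta_0)f&=(B_2A_1-B_1A_2)z=\Delta_2z=0.
\end{align*}
Lemma \ref{lem:gker} b), applied to $f(\lambda,0)$ and $f(0,\mu)$, shows that $g=f(0,0)$ lies in $\cG_1\cap\cG_2$. At the origin the equations for $f$ become $A_ig=A_iz$, so $z-g\in\cE$. This proves $\cK\subset\cE+(\cG_1\cap\cG_2)$. Both summands lie in $\cK$, and the sum is direct by Theorem \ref{thm:WD}.

If the point is not an eigenvalue of (\ref{W}), then $\cE=\{0\}$ and $\cK=\cG_1\cap\cG_2$, so it is not an eigenvalue of (\ref{D}). For coprime $p_1,p_2$ the common curve is empty, and the last claim follows together with Theorem \ref{thm:WD}.\qed
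\end{proof}

Theorems \ref{thm:WD} and \ref{thm:DW} contain Theorems 10 and 11 of \cite{KP}, respectively. Formula (\ref{split}) adds a description of the eigenvectors: off the common curve, the common regular eigenvectors are precisely the sums of a nonzero vector in $\cE$ and a vector in $\cG_1\cap\cG_2$. For invertible $\Delta_0$ the generic kernels vanish, and we recover Atkinson's equality $\cK=\cE$.

\begin{example}
Let $W_1=\diag(\lambda,1)$ and $W_2=\diag(\mu,1)$. The only eigenvalue of (\ref{W}) is $(0,0)$. Since $W_1(0,\mu)$ is singular for all $\mu$, the genericity assumptions of \cite[Lemma 9]{KP} fail in these parameters. We have
$$\Delta_1-\lambda\Delta_0=\diag(-\lambda,0,-1,0),\qquad
\Delta_2-\mu\Delta_0=\diag(-\mu,-1,0,0).$$
At the origin, $\cG_1=\spn(e_2,e_4)$ and $\cG_2=\spn(e_3,e_4)$ are different, while $\cE=\spn(e_1)$ and $\cK=\spn(e_1,e_4)$, in agreement with (\ref{split}).
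\end{example}

\section{Points on the common curve}\label{sec:curve}

Both $p_1$ and $p_2$ vanish on the common curve, so Theorem \ref{thm:DW} implies that every eigenvalue of (\ref{D}), on the curve or not, solves $p_1=p_2=0$. A point on the curve may or may not be an eigenvalue of (\ref{D}), as the following example from \cite[Section 5]{KP} shows.

\begin{example}
For $W_1=\diag(\lambda+\mu,\lambda-\mu)$ and $W_2=\diag(\lambda+\mu-2,\lambda-\mu)$ we get $q=\lambda-\mu$ and
\begin{align*}
\Delta_1-\lambda\Delta_0&=\diag(-2,\,2\lambda,\,2-2\lambda,\,0),\\
\Delta_2-\mu\Delta_0&=\diag(2,\,2\mu,\,2-2\mu,\,0).
\end{align*}
The eigenvalues of (\ref{D}) are $(0,0)$ and $(1,1)$. They lie on the common curve, so Definition \ref{def:W} does not count them as eigenvalues of (\ref{W}). At every other point of the curve, $\cE=\cG_1=\cG_2=\spn(e_4)$. Hence the assumption $q(\lambda_0,\mu_0)\ne0$ cannot be dropped from Theorem \ref{thm:WD} or Theorem \ref{thm:DW}.
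\end{example}

\section{Conclusion}

For a two-parameter problem with nonzero characteristic polynomials, the finite eigenvalues of (\ref{W}) are exactly the finite eigenvalues of (\ref{D}) that lie off the common curve. Each implication takes one application of Lemma \ref{lem:den}, and multiplicities play no role. We have not addressed the two questions left open in \cite{KP}, namely how to recognize from (\ref{W}) the eigenvalues of (\ref{D}) on the common curve, and whether the correspondence persists for three or more parameters.

\end{document}
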